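\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\WMG}{\textsf{WMG}\xspace}
\newcommand{\WMGs}{\textsf{WMG}s\xspace}
\newcommand{\Sig}{\Sigma_2^p}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Prescribed dimension and codimension of complete simple games,
and the $\Sig$-hardness of approximating them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that a complete simple game is given both as an intersection of $d$ and as a union of $c$ weighted majority games, with weights written in binary. For all $d,c\ge2$, not both equal to $2$, we prove that it is $\Sig$-hard to tell whether its dimension and codimension are $(2,2)$ or $(d,c)$. This settles the complexity of converting between any two fixed numbers of weighted games. It also shows that, for intersections of $d\ge3$ games, the best approximation ratio for the dimension in polynomial time with an NP oracle is $d/2$, unless the polynomial hierarchy collapses. We further show that every pair $d,c\ge2$ is the dimension and codimension of a complete simple game with $(1+o(1))\log_2(d+c)$ players, which is asymptotically optimal.

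\medskip
\noindent
\textbf{Keywords:} Complete simple games, Dimension, Codimension, Polynomial hierarchy\\
\textbf{MSC:} 91B12, 91A12, 68Q17
\end{abstract}

\section{Introduction and preliminaries}

The \emph{dimension} of Taylor and Zwicker~\cite{TZ} and the \emph{codimension} of Freixas and Marciniak~\cite{FM} measure how far a voting rule is from being weighted. We determine which pairs of values they can take, and how hard it is to shorten a representation of a rule by weighted games.

A \emph{simple game} $\Gamma$ on $N=\{1,\dots,n\}$ is a family of \emph{winning} coalitions that is closed under taking supersets. The other coalitions are \emph{losing}. We identify coalitions with points of $\{0,1\}^n$. The game is a \emph{weighted majority game} (\WMG) if its winning coalitions are the solutions of an inequality $w\cdot x\ge q$ with $w\ge0$ and $q\ge0$. The least number of \WMGs with intersection $\Gamma$ is $\dim\Gamma$, and the least number with union $\Gamma$ is $\codim\Gamma$. The game is \emph{complete} if its players can be ranked so that a winning coalition stays winning when a member is replaced by a higher-ranked non-member. In computational problems, weights and quotas are integers written in binary. Logarithms have base $2$.

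De\u{\i}neko and Woeginger~\cite{DW} proved that it is NP-hard to decide whether an intersection of $d_1$ \WMGs is an intersection of $d_2<d_1$ \WMGs. Elkind \emph{et al.}~\cite{EGGW} obtained hardness results for small weights. Kurz, Molinero, Olsen and Serna~\cite{KMOS}, whose paper is our starting point, extended NP-hardness to unions and to conversions between the two forms, using a reduction that controls dimension and codimension together. These problems lie in $\Sig$, and the dimension is the introductory example in Woeginger's survey of that class~\cite{Woe}. The recent paper~\cite{LMS} still records NP-hardness as the lower bound. Our main result closes this gap.

\begin{theorem}\label{thm:gap}
Let $\Phi$ be a quantified Boolean sentence $\exists y\,\forall z\,\varphi(y,z)$, and let $d,c\ge2$. In time polynomial in $|\Phi|$, $d$ and $c$ one can construct a complete simple game $\Gamma$, represented both as an intersection of $d$ \WMGs and as a union of $c$ \WMGs, such that
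\[
(\dim\Gamma,\codim\Gamma)=
\begin{cases}(2,2)&\text{if $\Phi$ is true,}\\ (d,c)&\text{if $\Phi$ is false.}\end{cases}
\]
\end{theorem}

Deciding such sentences is $\Sig$-complete~\cite{Sto}. The gap in Theorem~\ref{thm:gap} is as wide as possible: the values $d$ and $c$ are the lengths of the given representations, and $2$ cannot be replaced by $1$ unless the polynomial hierarchy collapses, because weightedness is in co-NP.

The paper~\cite{KMOS} ends by asking for games with specified dimension and codimension, and for a classification of these values over complete games with up to $n$ players. Complete games of every dimension exist~\cite{FP}, and O'Dwyer and Slinko~\cite{OS} found some with exponential dimension and linear codimension. Kurz~\cite{Kurz} gave complete games of codimension two that have dimension exactly $d$ on $3d$ players, and others that have dimension $\Omega(2^{n/2}/n^2)$ on $n$ players. Without completeness or control of the codimension, every dimension up to $2^{n-o(n)}$ is attained~\cite{OKM}. We show that both values can be chosen freely in this range.

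\begin{theorem}\label{thm:pairs}
There is a constant $\gamma$ with the following property. For all $d,c\ge2$ and $\ell=\log(d+c)$, some complete simple game with at most $\ell+\gamma\sqrt{\ell\log\ell}$ players has dimension $d$ and codimension $c$.
\end{theorem}

A non-weighted game has $d,c\ge2$. It also has $d+c\le2^n$, since one \WMG for each losing coalition suffices for an intersection, and one for each winning coalition suffices for a union. Conversely, by Theorem~\ref{thm:pairs} and the addition of null players, every pair $d,c\ge2$ with $d+c\le2^{n-\gamma\sqrt{n\log n}}$ occurs for a complete game with $n$ players.

Both proofs use a setting without monotonicity. A \emph{configuration} is a pair $(Z,P)$, where $Z$ is the set of $0/1$ solutions of a system of linear equations with integer coefficients, and $\emptyset\ne P\subsetneq Z$. We write $Q=Z\setminus P$. A \emph{halfspace} of $Z$ is a set $\{x\in Z:g(x)\ge0\}$ with $g$ affine. Let $\dim(Z,P)$ be the least number of halfspaces with intersection $P$, and $\codim(Z,P)$ the least number with union $P$. The complement of a halfspace of $Z$ is a halfspace; for integral $g$ it is given by $-g-1\ge0$. Hence the \emph{opposite} configuration $(Z,Q)$ has the two values exchanged.

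Our lower bounds use \emph{trades}~\cite{TZ,KN}. If $r$ points of $Q$ have the same sum as $r$ points of $P$, then no halfspace containing $P$ excludes all these points of $Q$. For $r=2$ we say that the two points \emph{conflict}.

We collect four lemmas for later use. The first is the classical aggregation of equations, see~\cite{Bra}.

\begin{lemma}\label{lem:agg}
Let $Z\subseteq\{0,1\}^n$ be the set of common zeros of integral affine functions $f_1,\dots,f_r$. One can compute in polynomial time an integral affine function $E$ whose set of zeros in $\{0,1\}^n$ is $Z$, and in which two variables have the same coefficient only if they do in every $f_h$. For affine $g_1,g_2$ and large $M$,
\begin{equation}\label{eq:absorb}
\{x\in Z: g_1\ge0,\ g_2\ge0\}=\{x\in\{0,1\}^n: g_1+ME\ge0,\ g_2-ME\ge0\}.
\end{equation}
\end{lemma}
\begin{proof}
Take $E=\sum_hR^hf_h$, where the integer $R$ exceeds the sum of the absolute values of all coefficients and constant terms. A sum $\sum_hR^ha_h$ with integers $|a_h|<R$ vanishes only if every $a_h$ does. This gives both properties of $E$. If $E(x)\ne0$, one of the inequalities on the right of~\eqref{eq:absorb} fails.
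\end{proof}

The reductions in~\cite{DW,KMOS} place a small game on the coalitions that solve a subset sum equation. We do the same with a configuration.

\begin{lemma}\label{lem:level}
Let $(Z,P)$ be a configuration with $Z=\{x\in\{0,1\}^n:w\cdot x=q\}$, where the $w_i$ are distinct positive integers. Let $x$ win in $\Gamma$ if and only if $w\cdot x>q$ or $x\in P$. Then $\Gamma$ is a complete simple game with the same dimension and codimension as $(Z,P)$.
\end{lemma}
\begin{proof}
A winning coalition has weight at least $q$. Adding a player, or replacing a member by a heavier one, raises its weight above $q$. So $\Gamma$ is a complete simple game.

Any representation of $\Gamma$ restricts on $Z$ to a representation of $P$. Conversely, replace each inequality $g\ge0$ in a representation of $P$ by
\[
M(w\cdot x-q)+g(x)\ge0,
\]
where $M$ exceeds the sum of the absolute values of the coefficients and the constant term of $g$. This defines a \WMG. It accepts $x$ if $w\cdot x>q$, rejects $x$ if $w\cdot x<q$, and agrees with $g\ge0$ on $Z$.
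\end{proof}

\begin{lemma}\label{lem:game}
Every configuration can be turned into a complete simple game with the same dimension and codimension. Integral representations of $P$ as an intersection or a union are converted in polynomial time into representations of the game of the same form and length.
\end{lemma}
\begin{proof}
Let $E$ be given by Lemma~\ref{lem:agg}, and let the integer $M$ exceed the sum of the absolute values of its coefficients and constant term. With new $0/1$ variables $u_i,v_i$, consider the equation
\[
M\sum_{i=1}^n4^i(u_i+2v_i+3x_i-3)+E(x)=0.
\]
Its variables have distinct positive coefficients. It holds exactly when $E(x)$ and all the brackets vanish, that is, when $x\in Z$ and $u_i=v_i=1-x_i$ for all $i$. Its solution set is thus an affine copy of $Z$, and Lemma~\ref{lem:level} applies.
\end{proof}

\begin{lemma}\label{lem:join}
From two configurations $(Z_1,P_1)$ and $(Z_2,P_2)$ one can construct a configuration whose dimension is the larger of their dimensions and whose codimension is the larger of their codimensions. The construction takes polynomial time, and so does merging two integral representations of the same form into one of the larger length.
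\end{lemma}
\begin{proof}
Let the two systems be $A_1x=b_1$ and $A_2x'=b_2$. Add $0/1$ variables $s,u_i,u'_i$ and impose
\[
A_1x=sb_1,\qquad x_i+u_i=s,\qquad A_2x'=(1-s)b_2,\qquad x'_i+u'_i=1-s.
\]
The solutions with $s=1$ form an affine copy of $Z_1$, and those with $s=0$ an affine copy of $Z_2$. Let $P$ be the union of the copies of $P_1$ and $P_2$. Restriction to either copy gives the lower bounds. For the upper bounds, make two representations equally long by repeating halfspaces, and pair their affine functions. For a pair $g_1,g_2$, the function $g_1(x)+g_2(x')-(1-s)g_1(0)-sg_2(0)$ agrees with $g_1$ on the first copy and with $g_2$ on the second.
\end{proof}

\section{Games with prescribed dimension and codimension}

We start with the examples behind Theorem~\ref{thm:pairs}. As in~\cite{OKM,OS}, a code supplies many conflicting points. Here one code serves for the dimension and for the codimension at once.

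\begin{example}\label{ex:pairs}
Let $u\ge3$ and $t\ge1$. Let $Y_0$ be a largest level set of $\sum_i iy_i$ on $\{0,1\}^u$, so that $|Y_0|\ge2^u/u^2$. The elements of $Y=Y_0^t$ consist of $t$ blocks. The \emph{checksum} of $y\in Y$ is the sum of its blocks, read as binary numbers. Let $C\subseteq Y$ be a largest level set of the checksum. Then
\begin{equation}\label{eq:size}
|C|\ge\frac{(2^u/u^2)^t}{t\,2^u}.
\end{equation}
If two elements of $C$ exchange a block in which they differ, both stay in $Y$ and both leave $C$. List $C$ as $y^1,y^2,\dots$ in increasing order of $\nu(y)$, the value of the whole string $y$ as a binary number.

Put $X=\{0,1\}^4\times Y$ and $Z=\{0,1\}\times X$, with points written as $(s,z,y)$. For $0\le a\le|C|$ and $2\le b\le|C|$ define
\begin{align*}
U&=\{(0000,y^i):i<a\}\cup\{(1100,y^1)\}\qquad\text{if }a\ge2,\\
V&=\{(0000,y^i):i<b\}\cup\{(0011,y^1)\}.
\end{align*}
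Let $U=\{(0000,y^1)\}$ if $a=1$ and $U=\emptyset$ if $a=0$. Thus $|U|=a$ and $|V|=b$. Finally, set
\[
P=\bigl(\{0\}\times(X\setminus U)\bigr)\cup\bigl(\{1\}\times V\bigr).
\]
\end{example}

\begin{lemma}\label{lem:pairs}
The configuration of Example~\ref{ex:pairs} has dimension $a+2$ and codimension $b+\min(a,2)$.
\end{lemma}
\begin{proof}
\emph{Upper bounds.} Put $\theta=\nu(y^{b-1})$. Inside $X$, the set $V$ is defined by the checksum equation, the equations $z_1=z_2=0$ and $z_3=z_4$, and the inequality
\[
\nu(y)+\bigl(\theta-\nu(y^1)\bigr)z_3\le\theta .
\]
By~\eqref{eq:absorb}, $V$ is an intersection of two halfspaces of $X$. Adding a large multiple of $1-s$ to their affine functions makes both inequalities hold whenever $s=0$. Each point of $\{0\}\times U$ is removed by one more halfspace, which requires Hamming distance at least one from that point. Hence $\dim(Z,P)\le a+2$.

In the same way, for $a\ge1$ the set $U$ is an intersection of $\min(a,2)$ halfspaces of $X$, so $Q$ is an intersection of $b+\min(a,2)$ halfspaces. For $a=0$, take the $b$ halfspaces that remove the points of $\{1\}\times V$, and subtract a large multiple of $1-s$ from one of their affine functions. Their intersection is then $Q$.

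\emph{Lower bounds.} We claim that the $a$ points of $\{0\}\times U$ and the two points $p_3=(1,0010,y^1)$ and $p_4=(1,0001,y^1)$, which all lie in $Q$, conflict pairwise.
\begin{itemize}
\item Two points of $\{0\}\times U$ exchange a block in which their $y$-parts differ. If these parts are equal, they exchange $z_1$. Both results lie in $\{0\}\times(X\setminus U)$.
\item The points $p_3$ and $p_4$ exchange $z_3$, and become $(1,0000,y^1)$ and $(1,0011,y^1)$.
\item The point $p_i$ and a point of $\{0\}\times U$ exchange $z_i$. The first becomes $(1,0000,y^1)$, and the second moves into $\{0\}\times(X\setminus U)$.
\end{itemize}
In each case both results lie in $P$. Hence $\dim(Z,P)\ge a+2$.

In the opposite configuration, use the $b$ points of $\{1\}\times V$, together with $(0,1000,y^1)$ if $a\ge1$ and $(0,0100,y^1)$ if $a\ge2$. The same exchanges, with the roles of $z_1,z_2$ and $z_3,z_4$ interchanged, turn any two of these points into two points of $Q$.
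\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Take
\[
u=\max\bigl(16,\lceil\sqrt{\ell\log\ell}\,\rceil\bigr),\qquad
t=\Bigl\lceil\frac{\ell+u}{u-2\log u-1}\Bigr\rceil .
\]
By~\eqref{eq:size} and $\log t\le t$ we have $|C|\ge2^\ell=d+c$. Moreover,
\[
ut=\ell+O\bigl(u+\ell(\log u)/u\bigr)=\ell+O\bigl(\sqrt{\ell\log\ell}\bigr).
\]
Since we may pass to the opposite configuration, assume $d\le c$. Put $a=d-2$ and $b=c-\min(a,2)\ge2$. By Lemma~\ref{lem:pairs}, $(Z,P)$ has dimension $d$ and codimension $c$.

Encode each of the five bits $s,z_1,\dots,z_4$ by a block of three variables satisfying $x_1+2x_2+3x_3=3$, the bit being $x_3$. There are now $t+5$ blocks, each with one equation. Multiply the $j$th equation by $u^{2j}$ and add them all. The two sides of each equation differ by less than $u^2$, so the sum is equivalent to the system. Its coefficients are distinct positive integers. Lemma~\ref{lem:level} gives the required game, with $ut+15$ players.
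\end{proof}

\section{Computational complexity of short representations}

We encode $\Phi$ in an exponentially large graph that is bipartite when $\Phi$ is true and has chromatic number $d$ otherwise. Colourings have been used before to bound the dimension~\cite{KW}, and to prove hardness of separating explicit point sets by halfspaces~\cite{BR}. Two further difficulties arise here. All points must be described by a small system of equations whose auxiliary variables do not destroy the trades. In addition, the bipartition of an exponentially large graph must be expressed by polynomially many weights.

The next lemma deals with the first difficulty. A \emph{star of length $K$} in a hypergraph is a tuple $(v;e_1,\dots,e_K)$, where the $e_j$ are edges containing the \emph{centre} $v$. Edges may be repeated.

\begin{lemma}\label{lem:stars}
Let $G$ be an $r$-uniform hypergraph and let $K\ge rk$. Suppose that the stars of length $K$ are coloured with $k$ colours so that, for every edge $e$, position $j$ and colour $h$, some $v\in e$ is not the centre of any star of colour $h$ with $e_j=e$. Then the vertices of $G$ have a $k$-colouring without monochromatic edges.
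\end{lemma}
\begin{proof}
For $v\in e$, call position $j$ \emph{free} for $(h,v,e)$ if no star of colour $h$ has centre $v$ and $e_j=e$. Call $h$ \emph{forbidden} at $v$ if, for some edge $e\ni v$, at least $k$ positions are free for $(h,v,e)$. By the hypothesis and $K\ge rk$, each colour is forbidden at some vertex of each edge.

Suppose that all colours are forbidden at $v$, with $e^h$ the edge that forbids $h$. Choose distinct positions $j_1,\dots,j_k$ greedily, with $j_h$ free for $(h,v,e^h)$. A star with centre $v$ and $e_{j_h}=e^h$ for all $h$ can have no colour, a contradiction. So we may give every vertex a colour that is not forbidden there, and then no edge is monochromatic.
\end{proof}

\paragraph{The graph.}
Let $\Phi=\exists y\,\forall z\,\varphi(y,z)$, where $y$ has $m\ge1$ bits and is read as an integer in $[0,2^m)$. For $d\ge2$ put $\sigma=2^m+d$ and $T=2\sigma+d-2$. A \emph{stable set} is a $\sigma$-element subset of $\mathbb Z_T=\{0,\dots,T-1\}$ without two cyclically consecutive elements. Join two stable sets when they are disjoint. Schrijver's theorem~\cite{Sch} states that this graph has chromatic number $T-2\sigma+2=d$.

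An explicit proper $d$-colouring is $\kappa(A)=\min(\min A,d-1)$. Indeed, sets of colour $i<d-1$ contain $i$, and sets of colour $d-1$ lie in a common set of size $2\sigma-1$.

A \emph{defect} of $A$ is a position $t\in\mathbb Z_T$ with $t,t+1\notin A$. Exactly $2\sigma$ of the $T$ consecutive pairs meet $A$, so $A$ has $d-2$ defects. Membership alternates except at the defects. Writing $[\,\cdot\,]$ for the indicator of a statement, we get
\begin{equation}\label{eq:member}
[t\in A]\equiv[0\in A]+t+|\{\delta<t:\delta\text{ is a defect of }A\}|\pmod2 .
\end{equation}
The \emph{code} of $A$ consists of the bit $[0\in A]$ and the increasing list of defects.

Since $T+d-2$ is even, a bit and an increasing list of $d-2$ positions form a code exactly when the right side of~\eqref{eq:member} is even at every listed position. The defects of two stable sets cut $[0,T)$ into fewer than $2d$ intervals on which both sets alternate, so disjointness need only be tested at the first two points of each interval. Thus validity of codes, adjacency and $\kappa$ are computable in time polynomial in $m$ and $d$.

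Let $G(\Phi,d)$ be the subgraph induced by the stable sets with the following property: for every defect $\delta<2^m$ there is a $z$ that makes $\varphi(\delta,z)$ false. For a stable set $A$ put
\[
I(A)=\{t<2^m:\ [t\in A]+t\text{ is odd}\}.
\]

\begin{lemma}\label{lem:graph}
The graph $G(\Phi,d)$ has an edge. If $\Phi$ is false, its chromatic number is $d$. If $y$ satisfies $\forall z\,\varphi(y,z)$, then $A\mapsto[y\in I(A)]$ is a proper $2$-colouring.
\end{lemma}
\begin{proof}
The set with characteristic word $(10)^{\sigma-d+2}(100)^{d-2}$ and its translate by one are disjoint stable sets with no defect below $2^m$. They form an edge. If $\Phi$ is false, every stable set is a vertex, and Schrijver's theorem applies.

If $\forall z\,\varphi(y,z)$ holds, no vertex has a defect at $y$. So every vertex contains exactly one of $y$ and $y+1$, and adjacent vertices contain different ones. Hence $[y\in A]$ is a proper colouring, and so is $[y\in I(A)]$.
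\end{proof}

For the second difficulty, we make all these $2$-colourings nearly linear in a short vector that does not depend on $y$. The method is fingerprinting modulo primes, as in~\cite{KR}.

\begin{lemma}\label{lem:finger}
From the code of $A$ one can compute, in time polynomial in $m$ and $d$, a $0/1$ vector $\psi(A)$ with the following property. For every $y<2^m$ there is a linear form $\lambda_y$ such that, for all stable sets $A$,
\[
\bigl|\lambda_y(\psi(A))-[y\in I(A)]\bigr|\le\frac1{6d}.
\]
\end{lemma}
\begin{proof}
Give the dyadic interval $[i2^j,(i+1)2^j)\subseteq[0,2^m)$ the number $2^{m-j}+i$. These numbers are distinct, positive and less than $2^{m+1}$. By~\eqref{eq:member}, $I(A)$ is a union of at most $d$ intervals. It is therefore the disjoint union of at most $2md$ maximal dyadic intervals. Let $D(A)$ be the set of their numbers, and let $J(y)$ be the set of numbers of the $m+1$ dyadic intervals containing $y$. Then $|D(A)\cap J(y)|=[y\in I(A)]$.

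Put $L=12m^2(m+1)d^2$. For each of the first $L$ primes $p$ and each residue $\rho$ modulo $p$, let $\psi_{p,\rho}(A)=1$ if some element of $D(A)$ is congruent to $\rho$, and $\psi_{p,\rho}(A)=0$ otherwise. These primes are polynomially bounded in $L$. Define
\[
\lambda_y(\psi)=\sum_{v\in J(y)}\frac1L\sum_p\psi_{p,\,v\bmod p}.
\]
The term of $v$ equals $1$ if $v\in D(A)$. Otherwise it lies between $0$ and $m|D(A)|/L$, because a nonzero integer of absolute value less than $2^{m+1}$ has at most $m$ prime divisors. The total error is at most $2m^2(m+1)d/L=1/(6d)$.
\end{proof}

\paragraph{The configuration.}
Build a circuit of NAND gates whose input consists of two candidate codes, for sets $A$ and $B$, and one string $z$ for each listed defect. It accepts if the codes are valid, $A$ and $B$ are disjoint, and each listed defect $\delta<2^m$ comes with a string $z$ for which $\varphi(\delta,z)$ is false. Further gates compute
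\begin{itemize}
\item the two codes in lexicographic order, which describe the unordered pair $\{A,B\}$;
\item the $d$ bits $[\kappa(A)=i]$;
\item the vector $\psi(A)$.
\end{itemize}
The circuit can be built in time polynomial in $|\Phi|$ and $d$.

Express each gate with inputs $u,v$ and output $g$ by the equation $u+v+2g-s=2$, where $s$ is a new $0/1$ variable, and require that the circuit accepts. We call a $0/1$ solution of this system a \emph{cell}, with \emph{vertex} $A$ and \emph{edge} $\{A,B\}$. The pairs that arise from cells are exactly the pairs of a vertex and an incident edge of $G(\Phi,d)$.

Let $Z$ consist of all tuples $(x_1,\dots,x_{2d},x'_1,\dots,x'_{2d})$ of cells such that
\begin{enumerate}
\item[(i)] $x_1,\dots,x_{2d}$ have the same vertex, denoted by $A_0$;
\item[(ii)] for every $j$, the cells $x_j$ and $x'_j$ have the same edge.
\end{enumerate}
Both conditions are equalities between coordinates. Let $A_j$ be the vertex of $x'_j$, and let $P$ consist of the points with $A_j\ne A_0$ for some $j$. The sets $P$ and $Q$ are nonempty because the graph has an edge. We denote this configuration by $\mathcal C(\Phi,d)$.

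\begin{lemma}\label{lem:red}
The configuration $\mathcal C(\Phi,d)$ has codimension $2$. Its dimension is $2$ if $\Phi$ is true and $d$ if $\Phi$ is false. Integral representations of $P$ as an intersection of $d$ halfspaces and as a union of two can be computed in polynomial time.
\end{lemma}
\begin{proof}
Each $A_j$ is equal or adjacent to $A_0$. So, for any proper colouring of $G=G(\Phi,d)$,
\begin{equation}\label{eq:mono}
\text{a point lies in $Q$}\iff A_0,\dots,A_{2d}\text{ all have the same colour.}
\end{equation}
Applied to $\kappa$, this shows that $P$ is the intersection of the $d$ halfspaces
\begin{equation}\label{eq:colour}
\sum_{j=0}^{2d}[\kappa(A_j)=i]\le2d,\qquad i=0,\dots,d-1 .
\end{equation}
Next, aggregate the equalities between the codes of $A_0,\dots,A_{2d}$ into one equation $E=0$. Then $P$ is the union of the halfspaces $E\ge1$ and $E\le-1$.

We claim that $\dim(Z,P)$ is at least the chromatic number of $G$. Let $P=H_1\cap\dots\cap H_k$ with $k=\dim(Z,P)\le d$. To a star $(A;e_1,\dots,e_{2d})$ assign a point of $Q$ in which $x_j=x'_j$ is a cell with vertex $A$ and edge $e_j$. Colour the star by an index $h$ such that $H_h$ excludes this point.

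Take two stars with distinct centres $A$ and $B$ that both have the edge $\{A,B\}$ in position $j$. Exchange the cells $x'_j$ of their points. The only equations that link $x'_j$ to another cell are those in~(ii), and they still hold. So both new points lie in $Z$, and in fact in $P$. The original points therefore conflict, and the two stars have different colours. Lemma~\ref{lem:stars}, with $r=2$, now shows that $G$ is $k$-colourable, which proves the claim.

By Lemma~\ref{lem:graph}, the dimension is $d$ when $\Phi$ is false, and it is always at least $2$. In particular $P$ is not a halfspace, so the codimension is exactly $2$.

Finally, let $y$ satisfy $\forall z\,\varphi(y,z)$. The function
\[
\Lambda=\sum_{j=0}^{2d}\lambda_y(\psi(A_j))
\]
is linear in the coordinates of $x_1,x'_1,\dots,x'_{2d}$. By Lemma~\ref{lem:finger}, it differs by at most $(2d+1)/(6d)<1/2$ from the number of indices $j$ with $y\in I(A_j)$. By Lemma~\ref{lem:graph} and~\eqref{eq:mono}, that number is $0$ or $2d+1$ on $Q$, and lies between $1$ and $2d$ on $P$. Hence $P$ is defined in $Z$ by the two inequalities $1/2\le\Lambda\le2d+1/2$.
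\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:join} to $\mathcal C(\Phi,d)$ and the opposite of $\mathcal C(\Phi,c)$. By Lemma~\ref{lem:red}, the result is represented as an intersection of $d$ and as a union of $c$ halfspaces, and it has the stated dimension and codimension. Now apply Lemma~\ref{lem:game}.
\end{proof}

We can now classify the conversion problems of~\cite{DW,KMOS}.

\begin{proposition}\label{prop:class}
Fix $d_1,d_2\ge2$. It is $\Sig$-complete to decide whether a given intersection (union) of $d_1$ \WMGs is a union (intersection) of $d_2$ \WMGs. If $d_2<d_1$, it is also $\Sig$-complete to decide whether it is an intersection (union) of $d_2$ \WMGs. Hardness holds already for complete games.
\end{proposition}
\begin{proof}
Every \WMG has integer weights and quota with $O(n\log n)$ bits~\cite{Mur}. So one can guess $d_2$ games and compare the two representations on all coalitions, which puts the problems in $\Sig$. For a given intersection, hardness of the first problem follows from Theorem~\ref{thm:gap} with $(d,c)=(d_1,d_2+1)$, and hardness of the second with $(d,c)=(d_1,2)$. For a given union, exchange $d$ and $c$.
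\end{proof}

The only other nontrivial case is $d_2=1<d_1$, which is co-NP-complete. Hardness follows from the Subset Sum reduction in~\cite{KMOS}, whose game is weighted exactly for the no-instances. For membership, consider the inequalities in $(w,q)\ge0$ that require $w\cdot x\ge q$ for winning $x$ and $w\cdot x\le q-1$ for losing $x$. If they are infeasible, then by Helly's theorem at most $n+2$ coalitions witness this.

\begin{proposition}\label{prop:approx}
Fix $d\ge3$, and let $\Gamma$ be given as an intersection of $d$ \WMGs. A number $D$ with $\dim\Gamma\le D\le\frac d2\dim\Gamma$ can be computed in polynomial time with one query to an NP oracle. Computing a number $D$ with $\dim\Gamma\le D<\frac d2\dim\Gamma$ is $\Sig$-hard.

When $d$ is not fixed, there is an $\varepsilon>0$ such that approximation within a factor $S^\varepsilon$ is $\Sig$-hard, where $S$ is the input length. The same statements hold for the codimension of a union.
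\end{proposition}
\begin{proof}
Answer $1$ if $\Gamma$ is weighted and $d$ otherwise; this attains the ratio $d/2$. On the games of Theorem~\ref{thm:gap} with $c=2$, a smaller ratio gives $D<d$ exactly when $\Phi$ is true. For unbounded $d$, take $d=|\Phi|+5$. Then $S\le d^{O(1)}$, so $S^\varepsilon\le\sqrt d<d/2$ for a suitable constant $\varepsilon$. For unions, exchange $d$ and $c$.
\end{proof}

Large weights are not needed if the input may contain many games.

\begin{proposition}\label{prop:small}
For every fixed $d\ge3$, it is $\Sig$-hard to distinguish dimension $2$ from dimension $d$ for intersections of arbitrarily many \WMGs with all weights in $\{1,2\}$.
\end{proposition}
\begin{proof}
Each equation of $\mathcal C(\Phi,d)=(Z,P)$ involves at most four variables, and each inequality~\eqref{eq:colour} is a clause. So $P$ is the set of satisfying assignments of a CNF formula of polynomial size, say in $n$ variables. Add the clauses $x_i\vee\bar x_i$, and take the $2n$ literals as players.

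Form one \WMG with all weights $2$ and quota $2n$. For each clause, form a \WMG with weight $2$ on its literals, weight $1$ on the others, and quota $n+1$. A coalition wins in the intersection $\Gamma$ of these games exactly when it has more than $n$ members or is an assignment in $P$.

Restriction to $Z$ gives $\dim\Gamma\ge k$, where $k=\dim(Z,P)\ge2$. Conversely, by~\eqref{eq:absorb}, the assignments in $P$ are defined in $\{0,1\}^{2n}$ by $k$ inequalities $g\ge0$. Add to each $g$ a large multiple of $|x|-n$, where $|x|$ is the size of the coalition. This gives $k$ \WMGs with intersection $\Gamma$. Hence $\dim\Gamma=k$, and Lemma~\ref{lem:red} applies.
\end{proof}

By~\eqref{eq:absorb}, the negation of this CNF formula also shows that deciding whether a DNF formula defines a union of $k$ halfspaces of the cube is $\Sig$-complete for every fixed $k\ge2$. For $k\ge3$, Heged\H{u}s and Megiddo~\cite{HM} had shown this problem to be NP-hard, co-NP-hard and in $\Sig$.

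Lemma~\ref{lem:stars} also applies to games given by their minimal winning coalitions. In that form, dimension one is recognizable in polynomial time~\cite{PS}, and dimension at most three is NP-hard to recognize~\cite{Yan}. Dimension at most two is recognizable in polynomial time if all the listed coalitions are pairs~\cite{RS}.

\begin{proposition}\label{prop:explicit}
It is NP-hard to decide whether a complete simple game, given by the list of its minimal winning coalitions, has dimension at most two. This holds even if these coalitions have at most $31$ members.
\end{proposition}
\begin{proof}
We reduce from $2$-colourability of a $3$-uniform hypergraph $G$ with at least one edge, which is NP-complete~\cite{Lov}. Write the vertices of each edge $e$ as $e(0),e(1),e(2)$. For each $j=1,\dots,6$ create five groups of players. Each of the first three groups has a player for every pair $(e,i)$ with $i\in\{0,1,2\}$, whose \emph{vertex} is $e(i)$. Each of the last two groups has two players, with values $0$ and $1$.

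Let $Z$ consist of the coalitions that contain one player from each of the $30$ groups and satisfy the following conditions.
\begin{itemize}
\item The players chosen from the six first groups have the same vertex.
\item For each $j$, the three chosen pairs have the form $(e,i_0),(e,i_1),(e,i_2)$, and the two chosen values $b,b'$ satisfy $i_0+i_1+i_2=3(b+b')$.
\end{itemize}
After numbering the vertices and edges, all these requirements are linear equations, and different players have different columns of coefficients. For each $j$ the three indices are all equal or all different. Let $P$ consist of the points where they are different for some $j$.

Suppose that $G$ is properly coloured red and blue. A point of $Z$ lies in $P$ exactly when between $1$ and $17$ of its $18$ pairs have a red vertex. So $\dim(Z,P)\le2$.

Conversely, let $P=H_1\cap H_2$. To a star $(v;e_1,\dots,e_6)$ assign the point of $Q$ that, in position $j$, takes three times the pair $(e_j,i)$ with $e_j(i)=v$. Its values $(b,b')$ there are $(0,0)$, $(1,0)$ or $(1,1)$, for $i=0$, $1$ or $2$ respectively. Colour the star by a halfspace that excludes this point.

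Take three stars with $e_j=e$ and centres $e(0),e(1),e(2)$. In position $j$, redistribute the players of their points so that the index triples become $(0,1,2)$, $(1,2,0)$, $(2,0,1)$ and the values become $(1,0)$, $(1,0)$, $(0,1)$. This gives three points of $P$ with the same sum, so the three stars do not all have the same colour. By Lemma~\ref{lem:stars}, $G$ is $2$-colourable.

Let $E$ aggregate the equations of $Z$. For large $M$, the equation $M(|x|-30)+E(x)=0$ defines $Z$ and has distinct positive coefficients. Apply Lemma~\ref{lem:level}. All coalitions with more than $30$ members win in the resulting game, so its minimal winning coalitions have at most $31$ members and can be listed in polynomial time.
\end{proof}

\section{Future work}

Theorem~\ref{thm:gap} uses a number of players polynomial in $|\Phi|$ and $d+c$, whereas Theorem~\ref{thm:pairs} needs only about $\log(d+c)$. We do not know whether the hardness result holds with a number of players polynomial in $|\Phi|$ and $\log(d+c)$. Our reductions also leave open the exact complexity of the dimension when the number of given games is fixed and their weights are written in unary. Finally, the classification of pairs is asymptotic in the exponent only. It would be interesting to know whether complete games with $n$ players realize all pairs $d,c\ge2$ with $d+c\le2^n/n^{O(1)}$.

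\end{document}
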